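# Learning DNF and functions of $k$ terms under random smoothings of arbitrary distributions

Claude

*Autonomous unpublished manuscript*

**Summary:** Sakai, Takimoto and Maruoka showed that functions of a constant number of terms are properly learnable under smooth distributions. We show that far more terms can be handled when the smooth distribution is a random perturbation of an arbitrary one. The model was proposed by Kalai and Teng in 2008: a vector is drawn from an arbitrary unknown distribution, and its bits are flipped independently at small, randomly chosen rates. From polynomially many random examples and no queries, our algorithm learns polynomial-size DNF in time $n^{O(\sqrt{\log n})}$, where the known bound was $n^{O(\log n)}$. It outputs a DNF. For constant accuracy and confidence, it runs in polynomial time on DNF with $2^{O(\sqrt{\log n})}$ terms and on arbitrary functions of $O(\sqrt{\log n})$ terms. Functions of $O(\sqrt{\log n}/\log\log n)$ terms are learned properly in polynomial time.

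## 1 Introduction

Learning DNF from random examples has been a central problem since the work of Valiant [14]. A related class is $\mathcal F_{k\text{-term}}$, which consists of the functions $g(t_1,\dots,t_k)$ with $g$ an arbitrary Boolean function and $t_1,\dots,t_k$ terms. For constant $k$, Blum and Singh [4] learned this class using DNF hypotheses. Sakai, Takimoto and Maruoka [12] learned it properly under every smooth distribution, with running time growing as $n^{2^{k+4}k^3}$. Smoothness requires only that neighboring vectors have comparable probabilities, so it allows strong correlations among the variables.

There is a barrier to letting $k$ grow. The uniform distribution is smooth, and under it statistical query algorithms need $n^{\Omega(k)}$ time for parities of $k\le\log n$ variables [3]. They therefore cannot improve on Verbeurgt's $n^{O(\log n)}$ bound for polynomial-size DNF [16]. In the distribution-free setting, Vardi [15] excludes time $n^{o(\log n/(\log\log n)^2)}$ under an exponential LWE assumption.

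Near product distributions, the barrier disappears after a random perturbation. Kalai and Teng [10] learned decision trees, and Kalai, Samorodnitsky and Teng [9] learned DNF, in polynomial time under product distributions with perturbed biases. Chandrasekaran and Klivans [6] learned $O(\log n)$-juntas under Markov random fields of logarithmic degree with perturbed external fields. Other work on correlated inputs uses membership queries [2] or high-temperature assumptions [5]. Kalai and Teng [10, Section 6] proposed perturbing an *arbitrary* distribution, and observed that their techniques do not apply there. For DNF in that model, we know of no earlier algorithm faster than enumerating all terms of logarithmic length.

We prove that in this model $s$-term DNF is learnable in time

$$n^{O(1)}\,2^{O(L\sqrt{L+\log n})},\qquad L=\log\frac{2s}{\varepsilon\delta},$$

using a DNF with $O(s\log(2/\varepsilon))$ terms as the hypothesis (Theorem 1). The bound is $n^{O(\sqrt{\log n})}$ when $s,1/\varepsilon,1/\delta$ are polynomial in $n$. It is polynomial when they are $2^{O(\sqrt{\log n})}$. It covers decision trees with $s$ leaves, and also $\mathcal F_{k\text{-term}}$ with $L=k+\log(1/\varepsilon\delta)$. We further learn $\mathcal F_{k\text{-term}}$ properly with an exponent of $n$ that is independent of $k$ (Theorem 2).

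These results hold for most perturbations of each distribution, whereas [12] treats every smooth distribution. Whether polynomial-size DNF is learnable in polynomial time in this model remains open.

Several tools come from earlier work. Anti-concentration of polynomials in the perturbation is the main idea of [10]. Our predictors are trained by the boosting argument of [13, 7]. Lemma 3 follows the proof of the level-$d$ inequalities [11]. We also use color coding [1] and the greedy covering of [16]. The new ingredient is a decorrelation of the inputs that carries no information about half of the perturbation parameters. Those parameters stay random, and they expose the literals of the target.

## 2 Preliminaries

Let $\Sigma=\{-1,1\}$ and $[n]=\{1,\dots,n\}$. Boolean functions map $\Sigma^n$ to $\{0,1\}$. For a term $t$, let $var(t)$ be the set of indices of its variables. A *subterm* of $t$ is a conjunction of some of its literals. The term $t$ is an *implicant* of $f$ if $t\le f$.

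For $V\subseteq[n]$, write $z_V=\prod_{j\in V}z_j$. A real function $F$ on $\Sigma^n$ can be written uniquely as $F_0+x_jF_1$, where $F_0$ and $F_1$ do not depend on $x_j$. Put $\partial_jF=F_1$, and let $\partial_B$ be the composition of the $\partial_j$ for $j\in B$.

**Definition 1** ([12]) *A distribution $D$ on $\Sigma^n$ is $p$-smooth if $D(v)\ge pD(v')$ whenever $v$ and $v'$ differ in one bit.*

Fix a constant $0<\sigma\le1/4$. Constants hidden by $O(\cdot)$ depend only on $\sigma$.

**Definition 2** (following [10]) *Let $\mu$ be any distribution on $\Sigma^n$. Choose $\alpha_1,\beta_1,\dots,\alpha_n,\beta_n$ independently and uniformly from $[0,\sigma]$, once and for all. Draw $z$ from $\mu$ and flip its bits independently, bit $j$ with probability $\alpha_j$ if $z_j=1$ and with probability $\beta_j$ if $z_j=-1$. The distribution $D$ of the resulting vector $x$ is the random smoothing of $\mu$.*

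The distribution $D$ is $p$-smooth with $p$ the least of the $2n$ rates. With probability at least $1-\delta$ we have $p\ge\sigma\delta/2n$, which is the range of smoothness considered in [12].

**Definition 3** *An algorithm learns a class under random smoothings if the following holds for every $\mu$ and every $f$ in the class, both fixed before the rates. Given $n$, the size parameter, $0<\varepsilon,\delta<1$ and independent examples $(x,f(x))$ with $x\sim D$, it outputs $h$ such that $D(h\ne f)\le\varepsilon$ with probability at least $1-\delta$. The probability is over the rates, the examples and the coins of the algorithm.*

The learner is not given $\mu$, the rates, or the vectors $z$. Unless stated otherwise, $\mathbf E$ denotes expectation over one example with the rates fixed. Put

$$a_j=\beta_j-\alpha_j,\qquad b_j=1-\alpha_j-\beta_j,\qquad \bar z_j=\mathbf E z_j .$$

Then $\mathbf E[x_j\mid z]=a_j+b_jz_j$, $b_j\ge1/2$ and $|a_j|+b_j\le1$.

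Conditioned on $b=(b_1,\dots,b_n)$, the $a_j$ are independent, and $a_j$ is uniform on an interval whose length $I_j$ is determined by $b_j$. Put $\gamma_j=1+4/\sqrt{I_j}$. The variable $I_j/2$ has density $2u/\sigma^2$ on $[0,\sigma]$. Hence the $\gamma_j$ are independent and have means at most $1+4/\sqrt\sigma$.

For a real polynomial $P$ in $N$ variables, let $\|P\|$ be the maximum of $|P|$ on $[-1,1]^N$.

**Lemma 1** *Let $\theta_1,\dots,\theta_N$ be independent, with $\theta_i$ uniform on a subinterval of $[-1,1]$ of length $l_i>0$. If $P$ has degree at most 2 in each variable, then for $\lambda>0$,*

$$\Pr\big[\,|P(\theta)|<\lambda\|P\|\,\big]\le\lambda^{1/4}\prod_i\big(1+4/\sqrt{l_i}\big).$$

**Proof:** First let $N=1$, and let $\theta^*\in[-1,1]$ satisfy $P(\theta^*)\neq0$. For every complex root $\zeta$ of $P$,

$$\mathbf E_\theta\left|\frac{\theta^*-\zeta}{\theta-\zeta}\right|^{1/2}\le1+\sqrt2\,\mathbf E_\theta|\theta-\mathrm{Re}\,\zeta|^{-1/2}\le1+4/\sqrt{l_1}.$$

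There are at most two roots, so Cauchy–Schwarz gives $\mathbf E_\theta|P(\theta)|^{-1/4}\le(1+4/\sqrt{l_1})|P(\theta^*)|^{-1/4}$. For general $N$ and $P\neq0$, let $\theta^*$ attain $\|P\|$. Apply this bound to one variable at a time, and then use Markov's inequality. □

We also use the hypercontractive inequality [11, Theorem 9.21]. If $Q$ has degree at most $d$ and $u\ge2$, then under the uniform distribution on $\Sigma^n$,

$$\mathbf E|Q|^u\le\big((u-1)^d\,\mathbf EQ^2\big)^{u/2}.$$

## 3 Learning algorithm

Let $f$ be any Boolean function, and let $t_1,\dots,t_s$ be implicants of $f$, all fixed before the rates. For a term $K$, put

$$F_K=K\cdot(1-f),\qquad \nu_K=\mathbf EF_K .$$

The algorithm looks for a subterm $K$ of each $t_i$ with $\nu_K$ negligible. Starting from TRUE, it repeatedly appends a group of at most $r$ literals. Groups are ranked by the correlation of $F_K$ with certain test functions. We show that few groups have large correlation (Lemma 3), and that each short implicant can be assembled from such groups (Lemma 6).

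Let $A$ be the least power of two with $A\ge256/\sigma$. Define

$$w_0=\Big\lceil\frac4\sigma\ln\frac{8s}{\varepsilon\delta}\Big\rceil,\qquad \ell=\big\lceil\sqrt{w_0+\log_2n}\,\big\rceil,\qquad r=\lceil w_0/\ell\rceil,\qquad w=r\ell,$$

$$\rho=A^{13\ell},\qquad\Lambda=A^{25\ell},\qquad\kappa=2^{-w}(4\Lambda)^{-4r},\qquad s'=\lceil s\ln(8/\varepsilon)\rceil .$$

These parameters satisfy

$$A\ge1024,\quad 1+4/\sqrt\sigma\le A/2,\quad r\le\ell,\quad w\le\ell^2\le2^\ell,\quad 2^{-w}\le(\varepsilon\delta/8s)^{11},\quad 1/\kappa=2^{O(w)}.$$

For now, assume that the means $\mathbf Ex_j$ are known exactly. Lemma 9 removes this assumption. From an example $x$, the algorithm generates $\xi\in\Sigma^n$, whose bits are independent given $x$ and satisfy

$$\mathbf E[\xi_j\mid x]=(x_j-\mathbf Ex_j)/2 .$$

**Proposition 1** *The distribution of $\xi$ depends only on $\mu$ and $b$.*

**Proof:** Given $z$, the bits of $\xi$ are independent with means $b_j(z_j-\bar z_j)/2$. □

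The algorithm draws $w$ independent uniform colorings $[n]\to[w^2]$ and treats each one as follows. For a sequence $\pi$ of at most $r$ distinct colors, let $X_\pi$ be the set of indices having those colors. Order $X_\pi$ by the position of the color in $\pi$, and within each color by index.

Each $j\in X_\pi$ receives a *predictor* $q_j^\pi$. This is a $[-1,1]$-valued function of the bits $\xi_i$ with $i$ preceding $j$ in $X_\pi$. When $\pi$ is extended by another color, the existing predictors are kept. Put

$$\varphi^\pi_{j,0}=(\xi_j-q_j^\pi)/2,\qquad\varphi^\pi_{j,1}=q_j^\pi\,(\xi_j-q_j^\pi)/2 .$$

**Lemma 2** *Predictors can be computed from $n^{O(1)}2^{O(w)}$ independent copies of $\xi$ alone, in time $n^{O(r)}2^{O(w)}$, so that the following holds with probability at least $1-\delta/8$. For every coloring drawn, every $\pi$, every nonempty $T\subseteq X_\pi$ with $|T|\le4r$, and every $e\in\{0,1\}^T$,*

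$$\Big|\mathbf E\prod_{j\in T}\varphi^\pi_{j,e_j}\Big|\le\kappa.\tag{1}$$

**Proof:** Build the predictors in order. For index $j$, start with $q=0$. In each round, consider all functions $\psi=q^{e_j}\prod_{i\in T'}\varphi^\pi_{i,e_i}$, where $T'$ consists of fewer than $4r$ predecessors of $j$. Estimate every $\mathbf E[(\xi_j-q)\psi]$ within $\kappa/2$ on a fresh sample.

If all estimates have absolute value at most $3\kappa/2$, stop. Then (1) holds for all sets whose last element is $j$. Otherwise we have found $\psi$ and a sign with $\pm\mathbf E[(\xi_j-q)\psi]\ge\kappa$. Replace $q$ by $q\pm\kappa\psi$, truncate to $[-1,1]$, and round to the nearest multiple of $\kappa^2/8$.

The replacement lowers $\mathbf E(\xi_j-q)^2$ by at least $\kappa^2$. Truncation does not raise it, and rounding raises it by at most $\kappa^2/2$. Its initial value is 1, so at most $2/\kappa^2$ updates occur when the estimates are accurate. We enforce this limit in all cases.

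A predictor is stored as its list of updates, and the predictors are evaluated in order. There are $n2^{O(w)}$ predictors and $n^{O(r)}2^{O(r)}$ functions $\psi$ per round. Hoeffding's inequality and a union bound give the stated sample size. □

A *test* is a pair $(R,e)$, where $R=(j_1,\dots,j_i)$ is a sequence of indices of distinct colors, $1\le i\le r$, and $e\in\{0,1\}^i$. With $\pi$ the color sequence of $R$, define

$$\varphi_{R,e}=\varphi^\pi_{j_1,e_1}\cdots\varphi^\pi_{j_i,e_i},\qquad S_K(R,e)=\mathbf E[F_K\,\varphi_{R,e}].$$

We call $S_K(R,e)$ the *score* of the test at $K$. We also write $R$ for the set of its entries.

**Lemma 3** *Assume (1). Let $\nu_K\ge2^{-w}$ and $1\le d\le r$. For each coloring, at most $\Lambda^{3d}$ tests satisfy $|R|\le d$ and $|S_K(R,e)|\ge\nu_K\Lambda^{-d}/2$.*

**Proof:** Put $\lambda=\Lambda^{-d}/2$ and $u=2\lceil r/d\rceil$, so that $2r\le ud\le4r$. Fix $\pi$ and $e$, and suppose that $M\geq 1$ of the tests in question have these values.

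Given $(x,\xi)$, draw independent signs $\omega_j$ for $j\in X_\pi$, where $\omega_j$ has mean $\varphi^\pi_{j,e_i}$ if $j$ has the $i$th color of $\pi$. Then $S_K(R,e)=\mathbf E[F_K\omega_R]$. Let $Q=\sum\pm\omega_R$, summed over the $M$ tests with the signs of their scores. Hölder's inequality gives

$$M\lambda\nu_K\le\mathbf E[F_KQ]\le\nu_K^{1-1/u}(\mathbf EQ^u)^{1/u}.$$

Expand $Q^u$ into $M^u$ signed multilinear monomials. Each has degree at most $4r$. By (1), its expectation differs by at most $\kappa$ from its expectation under uniform signs. Hypercontractivity therefore gives $\mathbf EQ^u\le(u^dM)^{u/2}+\kappa M^u$. Since $\kappa\le\nu_K(\lambda/2)^u$, we obtain

$$M\lambda\nu_K^{1/u}\le(u^dM)^{1/2}+M\lambda\nu_K^{1/u}/2 .$$

Thus $M\le4u^d\lambda^{-2}\nu_K^{-2/u}\le16(4w2^\ell)^d\Lambda^{2d}$. There are at most $(4w^2)^d$ pairs $(\pi,e)$, and $256w^32^\ell\le\Lambda$. □

For Lemmas 4–6, fix an implicant $t$ with at most $w$ literals. For a subterm $K\ne t$, write $J=var(t)\setminus var(K)$. For $B\subseteq J$, put

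$$N_B=\max_{V\subseteq B}\big|\mathbf E[z_V\,\partial_BF_K]\big| .$$

Consider a coloring that is injective on $var(t)$. Fix its predictors, the vector $b$, and all $a_j$ with $j\notin J$. Given $z$, the pairs $(x_j,\xi_j)$ are independent, with probabilities

$$\tfrac18\big(1+x_j(a_j+b_jz_j)\big)\big(2+\xi_j(x_j-a_j-b_j\bar z_j)\big).$$

So the expectation of any fixed function of $(z,x,\xi)$ is a polynomial in $(a_j)_{j\in J}$ of degree at most 2 in each variable. We evaluate these polynomials on all of $[-1,1]^J$, including points that correspond to no actual rates. For a test with $R\subseteq J$, let $P_{R,e}$ be the polynomial that gives $S_K(R,e)$.

**Lemma 4** *Let $R$ be a sequence of between 1 and $r$ distinct elements of $J$.*

*(i) $N_R\le48^{|R|}\max_e\|P_{R,e}\|$.*

*(ii) If $|R|<r$ and $j\in J\setminus R$, then $\|\partial P_{R,e}/\partial a_j\|\le8\|P_{(R,j),(e,0)}\|$.*

**Proof:** Fix $j\in J$ and a predictor $q=q_j^\pi$. Let $H=H_0+x_jH_1$, where $H_0,H_1$ are functions of $(z,x,\xi)$ involving neither $x_j$ nor $\xi_j$. For $c\in\{0,1\}$, conditioning on $z$ shows that $2\mathbf E[H\varphi^\pi_{j,c}]$ equals

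$$\mathbf E\Big[q^cH_0\Big(\frac{b_j(z_j-\bar z_j)}2-q\Big)+q^cH_1\Big(\frac{1-(a_j+b_jz_j)(a_j+b_j\bar z_j)}2-q\,(a_j+b_jz_j)\Big)\Big].$$

The joint distribution of $z,q,H_0,H_1$ does not depend on $a_j$. Let $C_{c,m}$ be the coefficient of $a_j^m$ in $\mathbf E[H\varphi^\pi_{j,c}]$. Comparing coefficients gives the polynomial identities

$$\mathbf EH_1=-4C_{0,2},\qquad b_j\,\mathbf E[z_jH_1]=-4C_{0,1}+4b_j\bar z_jC_{0,2}+8C_{1,2}.$$

If a quadratic is bounded by 1 on $[-1,1]$, its linear and quadratic coefficients have absolute values at most 1 and 2. Since $b_j\ge1/2$,

$$\|\mathbf EH_1\|\le8\,\|\mathbf E[H\varphi^\pi_{j,0}]\|,\qquad\|\mathbf E[z_jH_1]\|\le48\max_c\|\mathbf E[H\varphi^\pi_{j,c}]\|.\tag{2}$$

For (ii), take $H=F_K\varphi_{R,e}$. The color of $j$ does not occur in $R$, so $H$ does not involve $\xi_j$. Hence $\partial P_{R,e}/\partial a_j=\mathbf EH_1$, and (2) applies.

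For (i), write $R=(j_1,\dots,j_m)$. For $0\le i\le m$, let $M_i$ be the maximum of

$$\big\|\mathbf E\big[z_V\,(\partial_{\{j_{i+1},\dots,j_m\}}F_K)\,\varphi_{(j_1,\dots,j_i),e}\big]\big\|$$

over $V\subseteq\{j_{i+1},\dots,j_m\}$ and $e\in\{0,1\}^i$. An empty product is 1. The function $\varphi_{(j_1,\dots,j_{i-1}),e}$ does not involve $\xi_{j_i}$, so (2) with $j=j_i$ gives $M_{i-1}\le48M_i$. Finally, $N_R\le M_0$ and $M_m=\max_e\|P_{R,e}\|$. □

The next lemma is where we use that $t$ is an implicant.

**Lemma 5** *With probability at least $1-2^{-w}$ over the rates, the following holds for every subterm $K\ne t$, every coloring injective on $var(t)$, and every choice of predictors:*

$$\max_{(R,e):\,R\subseteq J}\rho^{|R|}\|P_{R,e}\|\ge\nu_K .$$

**Proof:** We first show that, with the stated probability,

$$N_B\le(2A^{12})^wN_R\tag{3}$$

for all $K$ and all $B\subseteq J$ with $|B|>r$, where $R$ is the set of the $r$ smallest elements of $B$.

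Fix $K$, $B$, a set $V\subseteq B$, and the rates outside $B\setminus R$. Expand $\partial_RF_K=\sum_{W\subseteq B\setminus R}x_WG_W$, where each $G_W$ depends only on bits outside $B$. Then

$$Q:=\mathbf E[z_{V\cap R}\,\partial_RF_K]=\sum_W\mathbf E\Big[z_{V\cap R}\,G_W\prod_{j\in W}(a_j+b_jz_j)\Big].$$

The coefficient of $\prod_{j\in V\setminus R}b_j\prod_{j\in B\setminus(R\cup V)}a_j$ in $Q$ is $\mathbf E[z_V\partial_BF_K]$. This coefficient is a signed sum of at most $2^w$ values of $Q$ at points where each $(a_j,b_j)$ is $(0,0)$, $(1,0)$ or $(0,1)$. The corresponding values of $(\alpha_j,\beta_j)$ are $(\frac12,\frac12)$, $(0,1)$ and $(0,0)$.

Regard $Q$ as a polynomial in the at most $2w$ rates of $B\setminus R$. It is affine in each rate, and its norm is at least $2^{-w}|\mathbf E[z_V\partial_BF_K]|$. By Lemma 1, $|Q|\ge A^{-12w}\|Q\|$ except with probability $A^{-3w}A^{2w}$. There are at most $4^w$ triples $(K,B,V)$, and $|Q|\le N_R$. A union bound proves (3).

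Now let $y_j$ be the value that $t$ requires of $x_j$. Setting $x_j=y_j$ for all $j\in J$ makes $F_K$ vanish. Taylor's formula for multilinear functions gives

$$0=\sum_{B\subseteq J}\prod_{j\in B}(y_j-x_j)\,\partial_BF_K .$$

Take expectations, conditioning on $z$ first. The empty set contributes $\nu_K$. Since $|y_j-a_j|+b_j\le2$, it follows that $\nu_K\le\sum_{B\ne\emptyset}2^{|B|}N_B$.

Let $M$ be the maximum in the statement. Apply Lemma 4(i) to sets of size at most $r$, and combine it with (3) for larger sets. Using $\rho^r=A^{13w}$, we get

$$\nu_K\le M\big((1+96/\rho)^w-1\big)+M\,4^w(2A^{12})^w48^rA^{-13w}\le M/2+M(384/A)^w\le M.\qquad□$$

A *chain* for $t$, with respect to a coloring, is a sequence $\mathrm{TRUE}=K_0,K_1,\dots,K_m=t$ together with tests $(R_i,e_i)$ and integer *prices* $d_i$ for $0\le i<m$. We require that $R_i$ enumerate the variables of the literals appended to $K_i$ to form $K_{i+1}$, and that

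$$|R_i|\le d_i\le r,\qquad\sum_id_i\le2w,\qquad|S_{K_i}(R_i,e_i)|\ge\nu_{K_i}\Lambda^{-d_i}.$$

**Lemma 6** *With probability at least $1-5\cdot2^{-w}$ over the rates, colorings and predictors, $t$ has a chain with respect to one of the colorings.*

**Proof:** A random coloring is injective on $var(t)$ with probability at least $1/2$. So one of the $w$ colorings is injective except with probability $2^{-w}$, and we use the first such coloring. By Markov's inequality,

$$\prod_{j\in var(t)}\gamma_j\le A^w\tag{4}$$

except with probability $2^{-w}$.

Condition on $b$, the colorings and the predictors, and assume these two events. By Proposition 1, the predictors are independent of $a$ given $b$. Thus **the $a_j$ are still independent and uniform on their intervals**. Condition also on all $a_j$ with $j\notin var(t)$.

For each subterm $K\ne t$, select a test $(R,e)$ with $R\subseteq J$ that maximizes $\rho^{|R|}\|P_{R,e}\|$, breaking ties by a fixed rule. Call its polynomial $P_K$. The selection and the polynomial depend only on the $a_j$ with $j\in var(K)$. By Lemma 1 and (4), except with probability $2^wA^{-3w}A^w\le2^{-w}$,

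$$|P_K(a)|\ge A^{-12w}\|P_K\|\quad\text{for all }K.\tag{5}$$

Starting from TRUE, repeatedly append the literals of $t$ on the selected $R$. This defines $K_0,\dots,K_m$ with $m\le w$. Bound (5) will justify price $r$ at every step. We need a better bound for most of the steps with $|R|<r$.

At such a step, let $P_K^\circ$ be $P_K$ with $a_j$ set to zero for all $j\in J\setminus R$. By maximality and Lemma 4(ii), $\|\partial P_K/\partial a_j\|\le8\|P_K\|/\rho$ for these $j$. Hence

$$\|P_K-P_K^\circ\|\le8w\|P_K\|/\rho\le A^{-12\ell}\|P_K\|,$$

and in particular $\|P_K^\circ\|\ge\|P_K\|/2$. Call the step *bad* if $|P_K^\circ(a)|<4A^{-12\ell}\|P_K^\circ\|$, and *good* otherwise. At a good step,

$$|P_K(a)|\ge A^{-12\ell}\|P_K\|.\tag{6}$$

Reveal each $a_j$ when $j$ is appended. The selection at a step is determined by values already revealed. Whether the step is bad is determined once the $a_j$ with $j\in R$ are revealed. By Lemma 1, the conditional probability of a bad step is at most $\sqrt2A^{-3\ell}\Gamma_R$, where $\Gamma_R=\prod_{j\in R}\gamma_j$.

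Let $Y_i=1/\Gamma_{R_i}$ if step $i$ exists and is bad, and let $Y_i=0$ otherwise. For any fixed set of $\ell$ step numbers, the product of their $Y_i$ has mean at most $(\sqrt2A^{-3\ell})^\ell\le A^{-2w}$. The sets $R_i$ are disjoint, so by (4) this product is at least $A^{-w}$ whenever it is nonzero. Therefore at least $\ell$ steps are bad with probability at most $2^wA^{-w}\le2^{-w}$.

Remove the conditioning, and exclude also the exceptional event of Lemma 5. We have now excluded five events, each of probability at most $2^{-w}$. Give each good step price $|R|$, and every other step price $r$. The total price is at most $w+\ell r=2w$. Lemma 5 gives $\|P_K\|\ge\rho^{-|R|}\nu_K$. Since $\Lambda=A^{12\ell}\rho$, the required score bound follows from (6) at good steps and from (5) at the others. □

Algorithm GROW in Figure 1 searches for all chains at once. The set $\mathcal U_c$ holds the terms reached at total price $c$. Hats denote averages over the sample $\mathcal S$.

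```
Algorithm GROW(n, s, ε, δ):
begin
  draw w colorings and compute their predictors;           (* Lemma 2 *)
  draw a fresh labeled sample 𝒮, with a vector ξ for each example;
  𝒰 ← {TRUE};
  for each coloring do
    begin
      𝒰_0 ← {TRUE};   𝒰_1, ..., 𝒰_2w ← ∅;
      for c ← 1 until 2w do
        for d ← 1 until min(r, c) do
          for each K ∈ 𝒰_(c−d) do
            begin
              among the tests (R, e) with |R| ≤ d and R disjoint
                from var(K), retain the Λ^(3d) with largest |Ŝ_K(R, e)|
                (all of them if there are fewer);
              for each retained (R, e) and term K′ with var(K′) = R do
                add K ∧ K′ to 𝒰_c and to 𝒰
            end
    end;
  ℋ ← {K ∈ 𝒰 : ν̂_K ≤ 2·2^(−w)};
  h ← FALSE;
  if ℋ ≠ ∅ then
    for s′ times do
      h ← h ∨ K, where K ∈ ℋ covers the most positive examples
        of 𝒮 not covered by h;
  output h
end.
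```

Figure 1: Algorithm GROW

We take $\mathcal S$ large enough that, with probability at least $1-\delta/8$, the following quantities are all estimated within $\kappa$:

- all scores $S_K(R,e)$, for all terms $K$ and all colorings drawn;
- all $\nu_K$;
- $D(f\wedge\neg h')$, for all DNF formulas $h'$ with at most $s'$ terms.

There are $3^n$ terms. By Hoeffding's inequality, $n^{O(1)}2^{O(w)}$ examples suffice.

## 4 Correctness

Call a run *successful* if all of the following hold:

- the predictors satisfy (1);
- the estimates from $\mathcal S$ are accurate;
- every $t_i$ with at most $w$ literals has a chain;
- the $t_i$ with more than $w$ literals have total probability at most $\varepsilon/8$ under $D$.

**Lemma 7** *A run with exact means is successful with probability at least $1-\delta/2$. In a successful run, $\mathcal H$ contains a subterm of every $t_i$ with at most $w$ literals.*

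**Proof:** The first two conditions each fail with probability at most $\delta/8$. By Lemma 6, the third fails with probability at most $5s2^{-w}\le\delta/8$.

The average of $D$ over the rates is obtained from $\mu$ by flipping each bit independently with probability $\sigma/2$. So for a term $t$ with more than $w$ literals, $D(t)$ has mean at most $e^{-\sigma w/2}\le(\varepsilon\delta/8s)^2$. By Markov's inequality, the fourth condition fails with probability at most $\delta/8$.

Now follow a chain for $t_i$ in a successful run. Suppose the algorithm has reached a term $K$ of the chain at the chain's total price so far, and that $\nu_K\ge2^{-w}$. Let the next step have test $(R,e)$ and price $d$. Any test ranked at least as high as $(R,e)$ has a true score of absolute value at least

$$\nu_K\Lambda^{-d}-2\kappa\ge\nu_K\Lambda^{-d}/2 .$$

By Lemma 3 there are at most $\Lambda^{3d}$ such tests. So $(R,e)$ is retained, and the next term of the chain is reached. Since $\nu_{t_i}=0$, the algorithm reaches a subterm $K$ with $\nu_K<2^{-w}$. This subterm belongs to $\mathcal H$. □

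**Lemma 8** *Let $\varepsilon_0=D(f\wedge\neg(t_1\vee\dots\vee t_s))$. In a successful run, $D(h\wedge\neg f)\le\varepsilon/2$ and $D(f\wedge\neg h)\le\varepsilon_0+\varepsilon/2$.*

**Proof:** Each $K\in\mathcal H$ has $\nu_K\le3\cdot2^{-w}$. Hence $D(h\wedge\neg f)\le3s'2^{-w}\le\varepsilon/2$.

Let $h^*$ be the disjunction of the at most $s$ subterms given by Lemma 7. Then $D(f\wedge\neg h^*)\le\varepsilon_0+\varepsilon/8$. Consider the excess of the empirical probability of $f\wedge\neg h$ over that of $f\wedge\neg h^*$. It never increases, and while it is positive each greedy step multiplies it by at most $1-1/s$. After $s'$ steps it is at most $\varepsilon/8$. Therefore

$$D(f\wedge\neg h)\le\varepsilon_0+\varepsilon/4+2\kappa\le\varepsilon_0+\varepsilon/2.\qquad□$$

**Lemma 9** *GROW can be run without knowing the means, at an additional failure probability of at most $\delta/4$. It uses $n^{O(1)}2^{O(w)}$ examples and time $2^{O(w\ell)}$.*

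**Proof:** The algorithm generates at most $N=n^{O(1)}2^{O(w)}$ vectors $\xi$, where $N$ is known in advance. On a separate sample, estimate every $\mathbf Ex_j$ within $\delta/(8nN)$ by a dyadic rational in $[-1,1]$, with failure probability at most $\delta/8$. Use these estimates to generate the vectors $\xi$. When the estimates are accurate, this run can be coupled with a run using exact means so that all $nN$ generated bits agree except with probability $\delta/8$.

Induction on $c$ gives $|\mathcal U_c|\le(4\Lambda^3)^c$, because

$$\sum_{d\ge1}(4\Lambda^3)^{c-d}(2\Lambda^3)^d\le(4\Lambda^3)^c .$$

So $2^{O(w\ell)}$ terms are generated. Processing one term takes time $n^{O(r)}2^{O(w)}$, as does computing the predictors. Finally, $n^r\le2^{r\ell^2}=2^{w\ell}$. □

Let $L=\log(2s/\varepsilon\delta)$. Since $w\le w_0+\ell$, we have $w=O(L+\sqrt{\log n})$ and $w\ell=O(\log n+L\sqrt{L+\log n})$. Lemmas 7–9 now give the main result.

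**Theorem 1** *Let $\mu$ be any distribution, let $f$ be any Boolean function, and let $h_0$ be a disjunction of at most $s$ implicants of $f$. Under the random smoothing $D$ of $\mu$, with probability at least $1-\delta$, GROW outputs a DNF $h$ with at most $\lceil s\ln(8/\varepsilon)\rceil$ terms such that*

$$D(h\wedge\neg f)\le\varepsilon/2,\qquad D(f\wedge\neg h)\le D(f\wedge\neg h_0)+\varepsilon/2 .$$

*It uses a number of examples polynomial in $n,s,1/\varepsilon,1/\delta$, and runs in time*

$$n^{O(1)}\,2^{O(L\sqrt{L+\log n})},\qquad L=\log(2s/\varepsilon\delta).$$

*In particular, $s$-term DNF formulas and decision trees with $s$ leaves are learnable under random smoothings within these bounds.*

The guarantee for arbitrary $f$ is of the one-sided kind studied in reliable learning [8]. It lets us handle functions of $k$ terms, whose exact DNF representations may be large.

**Theorem 2** *Under random smoothings, $\mathcal F_{k\text{-term}}$ is learnable*

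*(i) with DNF hypotheses in time $n^{O(1)}2^{O(L\sqrt{L+\log n})}$, where $L=k+\log(1/\varepsilon\delta)$;*

*(ii) properly, that is, with hypotheses in $\mathcal F_{k\text{-term}}$, in time $n^{O(1)}2^{O(k^2\log^2(2k/\varepsilon\delta))}$.*

**Proof:** Let $f=g(t_1,\dots,t_k)$.

(i) Consider the decision tree that evaluates the terms in turn. It reads the unread variables of the current term until that term's value is determined. Under the average of $D$ over the rates, each new bit falsifies the current term with conditional probability at least $\sigma/2$. After $k$ falsifications the tree has stopped. So it reads more than $d$ bits with probability at most

$$\Pr[\mathrm{Bin}(d,\sigma/2)<k]\le2^k(1-\sigma/4)^d .$$

For $d=\lceil(4/\sigma)(k+\ln(4/\varepsilon\delta))\rceil$, this is at most $\varepsilon\delta/4$. Let $h_0$ be the disjunction of the accepting paths of length at most $d$. These paths are at most $2^d$ implicants of $f$. By Markov's inequality, $D(f\wedge\neg h_0)\le\varepsilon/2$ with probability at least $1-\delta/2$. Apply Theorem 1 with parameters $2^d$, $\varepsilon/2$ and $\delta/2$.

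(ii) Put $u=\lceil(2/\sigma)\ln(32k/\varepsilon\delta)\rceil$ and $\varepsilon'=\varepsilon\delta^2(\sigma/4)^{ku}/256$. Run (i) with accuracy $\varepsilon'$ and failure probability $\delta/4$. Let $h$ be its output, and let $X$ be the set of indices occurring in $h$. The terms of $h$ have at most $2w$ literals, so $|X|\le2^{O(ku)}\log(2n)$. We show that some function of $k$ terms on at most $ku$ variables of $X$ is close to $f$.

Start with $Y=\emptyset$. While some $t_i$ has between 1 and $u$ variables outside $Y$, add those variables to $Y$. The final set $Y$ depends only on the target, and $|Y|\le ku$. Call a term *long* if it still has a variable outside $Y$. A long term has more than $u$ such variables.

Let $E$ be the event that, for some long term, all its literals outside $Y$ are true. The mean of $D(E)$ over the rates is at most $ke^{-\sigma u/2}\le\varepsilon\delta/32$. Also, $\beta_j^{-1/2}$ has mean $2/\sqrt\sigma$. By Markov's inequality, each of the bounds

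$$D(E)\le\varepsilon/8,\qquad\prod_{j\in Y}\beta_j\ge\delta^2(\sigma/4)^{ku}/16$$

fails with probability at most $\delta/4$.

Let $f_0$ be $f$ with the long terms replaced by FALSE. Let $x'$ be $x$ with the bits in $Y\setminus X$ set to 1, and put $f_1(x)=f_0(x')$. Then $f_1$ is a function of $k$ terms on the variables in $X\cap Y$.

We have $h(x')=h(x)$, and $f_1(x)=f(x')$ outside $E$. Since $\Pr[x_j=1\mid z]\ge\beta_j$,

$$\Pr[f(x')\ne h(x')]\le D(f\ne h)\Big/\prod_{j\in Y}\beta_j\le\varepsilon/16 .$$

Hence $D(f\ne f_1)\le D(E)+\varepsilon'+\varepsilon/16\le\varepsilon/4$.

Draw a fresh sample on which all members of $\mathcal F_{k\text{-term}}$ have their errors estimated within $\varepsilon/4$, with failure probability at most $\delta/4$. There are at most $2^{2^k}3^{nk}$ members, so a sample of size polynomial in $n,2^k,1/\varepsilon,\log(1/\delta)$ suffices. Enumerate all subsets of $X$ of size at most $ku$, and all $k$-tuples of terms on each subset. For each tuple, choose the outer function by majority vote on each of its $2^k$ inputs. Output the candidate with the least empirical error. Its true error is at most $3\varepsilon/4$.

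There are at most $(|X|+1)^{ku}3^{k^2u}=n^{O(1)}2^{O(k^2u^2)}$ tuples. The call to (i) obeys the same bound, because it has $L=O(ku)$ and $L\sqrt{L+\log n}=O(L^2+\log n)$. □
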